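# A 1.54-Approximation for the Rooted and Unrooted Budgeted Prize-Collecting Minimum Spanning Tree Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given an undirected graph with nonnegative edge costs and vertex prizes, the budgeted prize-collecting minimum spanning tree problem asks for a tree of maximum prize whose cost is within a budget. In the rooted version the tree must contain a specified vertex. Paul, Freund, Ferber, Shmoys, and Williamson gave a 2-approximation algorithm, whose guarantee a later erratum confined to the unrooted version. We give a deterministic polynomial-time 1.54-approximation algorithm for both versions, with no violation of the budget. The algorithm approximates the Lagrangian relaxation by rounding packing linear programs, one distance scale at a time. It then mixes two Lagrangian solutions, and a dynamic program removes the excess cost. The exponent of the running time is a very large constant. Our results concern trees and do not extend to the tour variant.

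*Key words:* approximation algorithms, budgeted Steiner tree, Lagrangian relaxation

*MSC2000 subject classification:* Primary: 68W25; secondary: 05C85

---

## 1. Introduction

A network designer with limited funds must decide both whom to serve and how to connect them. In the **budgeted prize-collecting minimum spanning tree problem**, the input is an undirected graph on a set $V$ of $n$ vertices, with nonnegative rational edge costs, nonnegative rational prizes $p(v)$, and a budget $D$. The task is to find a tree of cost at most $D$ that maximizes the total prize of its vertices. In the **rooted** version, the tree must also contain a given vertex $r$.

Paul et al. [15] presented a primal-dual algorithm for this problem and for its analogue with tours, stating a guarantee of 2 with or without a root. Their erratum [16] shows that the guarantee holds in the unrooted case, but that the algorithm has no finite guarantee in the rooted case. A root is a real obstacle: a solution may spend almost its whole budget reaching distant prizes, so a slightly too expensive tree cannot simply be trimmed.

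In this paper we prove a guarantee of **1.54** for the tree problem, rooted or unrooted, with arbitrary nonnegative prizes. We do not improve the guarantee for tours.

**Literature Review.** For unrooted trees, Levin [14] obtained a factor of $4+\epsilon$. The reduction of Johnson, Minkoff, and Phillips [13], combined with Garg's 2-approximation for $k$-MST [10], gives $3+\epsilon$. The factor 2 of [15] is the best we know of in the literature. For rooted trees, a constant factor follows from the work of Blum et al. [3] on orienteering, and the best earlier factor we know of is $4+\epsilon$. To obtain it, split an Euler tour of the doubled optimal tree into two rooted walks of length at most $D$, and use the $(2+\epsilon)$-approximation for orienteering of Chekuri, Korula, and Pál [6].

The Lagrangian relaxation of our problem is the prize-collecting Steiner tree problem. The algorithm of Goemans and Williamson [12] gives a Lagrangian-multiplier-preserving factor of 2 for it. Gholami et al. [11] recently lowered this factor to $2\sqrt2-1+\epsilon\approx1.83$ and derived a 1.94281-approximation for $k$-MST. Theorem 1 below gives a factor of $3/2$ for polynomially related prizes, up to the loss of an $\epsilon$ fraction of the comparison tree's prize.

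Several of our ingredients have precedents.

- Restriction to components of bounded size goes back to Borchers and Du [4]. The harmonic potential in our rounding comes from Byrka et al. [5] and Traub and Zenklusen [19]. The preprint [1] also rounds a linear program over groups of vertices, using covered vertices as attachment points.
- Gholami et al. [11] absorb small scales into an adjusted metric in one of their subroutines.
- Combining two Lagrangian solutions is standard for $k$-MST [8], as is guessing a net of the optimal tree [2]. Our mixing step uses the argument that bounds the loss of a Steiner tree by half its cost [17].
- Gaining slack by shortcutting the piece of largest excess is familiar from orienteering [7]. Our dynamic program adapts those of Blum et al. [3] and Traub, Vygen, and Zenklusen [18].

Sections 2 and 3 introduce a packing linear program and round it. Section 4 states three intermediate theorems and derives the main result from them. The first is proved in Sections 5 and 6, the second in Section 7, and the third in Section 8. Section 9 treats the unrooted version and the relation to the quota problem.

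## 2. LP Formulation

We work with the shortest-path pseudometric $d$ of the input graph, which we may assume is connected. A *graph* is henceforth a multigraph on a subset of $V$, in which the edge $uv$ costs $d(u,v)$. A connected graph can be converted to a tree of the input graph without raising its cost or losing vertices. We write $d(F)$ for the cost of a graph $F$, $p(F)$ for the prize of its vertex set, and $\kappa(F)$ for its number of components. A *rooted tree* is a tree containing $r$. Auxiliary prize functions are denoted by $\pi$. The notation $O(\cdot)$ hides only absolute constants, and throughout
$$\alpha=3/2.$$

Let $\operatorname{st}(S)$ be the minimum cost of a tree containing $S\subseteq V$. For sets of bounded size it can be computed in polynomial time [9]. Fix a constant $k$ and an opening cost $\omega\ge0$, and put
$$\nu(S)=\pi(S)-\operatorname{st}(S)-\omega .$$
Let $\mathcal S$ be a family of nonempty sets of size at most $k$, each with $\nu(S)\ge0$. We denote by $\operatorname{LP}(\mathcal S)$ the value of
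$$\begin{aligned}
\text{maximize}\quad&\sum_{S\in\mathcal S}\nu(S)x_S\\
\text{subject to}\quad&\sum_{S\ni v}x_S\le1\quad\forall v\in V,\qquad x\ge0 .
\end{aligned}$$

## 3. Rounding Subroutine

**Lemma 1.** *In polynomial time we can find a set $U\subseteq\bigcup\mathcal S$ and a graph $H$ containing $U$ such that every component of $H$ and every member of $\mathcal S$ meets $U$, and*
$$\alpha\pi(U)-d(H)-\omega\kappa(H)\ge\alpha\operatorname{LP}(\mathcal S).$$

*Proof.* For each $S\in\mathcal S$, fix a cheapest tree containing $S$ and list $S$ in depth-first order. The *route* of a vertex of $S$ is the tree path from its predecessor in this list. The route of the first vertex is a fictitious edge of cost $\omega$. Each edge lies on at most two routes of $S$.

For $A\subseteq S$, let $g(S,A)$ be the cost of the union of the routes of $A$. Define $\hat g(S,A)$ in the same way, except that an edge on two of these routes is charged $3/2$ times its cost. Call $(S,A)$ *valid* for $U$ if $A$ is nonempty and disjoint from $U$, and every predecessor of a vertex of $A$ lies in $A\cup U$. Let $\Phi(U)$ be the maximum of
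$$\sum_{(S,A)\text{ valid}}x_{S,A}\bigl(\alpha\pi(A)-\hat g(S,A)\bigr)$$
over all $x\ge0$ with $\sum_{(S,A):v\in A}x_{S,A}\le1$ for every $v$. This linear program has polynomial size. We have $\Phi\ge0$, and the pairs $(S,S)$ show that $\Phi(\emptyset)\ge\alpha\operatorname{LP}(\mathcal S)$.

We claim that if $\Phi(U)>0$, then some valid pair $(S_0,Z)$ satisfies
$$\alpha\pi(Z)-g(S_0,Z)+\Phi(U\cup Z)\ge\Phi(U).\tag{1}$$
Let $x$ be optimal, and let $X$ be the sum of its entries. If $X\le1$, some pair has $\alpha\pi(Z)-\hat g(S_0,Z)\ge\Phi(U)$, which suffices. Otherwise sample $(S_0,Z)$ with probabilities $x/X$, so that $\Pr[v\in Z]\le1/X$ for every $v$.

Fix a valid pair $(S,A)$. Going through $A$ from last to first, and using extra randomness, define events $E_v$ such that

- $\Pr[E_v]=1/X$ and $E_v\supseteq\{v\in Z\}$;
- if the successor $u$ of $v$ in $S$ belongs to $A$, then $E_v\subseteq\{v\in Z\}\cup E_u$.

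This is possible because the last union has probability at least $1/X$. Obtain $A'$ from $A$ by deleting each $v$ for which $E_v$ occurs. A deleted vertex whose successor survives lies in $Z$. Hence $(S,A')$ is valid for $U\cup Z$, unless $A'$ is empty. Moving every weight $x_{S,A}$ to $(S,A')$ therefore gives a feasible solution for $\Phi(U\cup Z)$.

The expected value of $\pi(A)-\pi(A')$ is $\pi(A)/X$. If an edge lies on $i\in\{1,2\}$ routes of $A$ and $j$ of them are deleted, its coefficient in $\hat g$ falls by at least $j/i$. So $\hat g$ falls by at least $g(S,A)/X$ in expectation, and
$$\mathbb E\,\Phi(U\cup Z)\ge\Phi(U)-\frac1X\sum_{(S,A)} x_{S,A}\bigl(\alpha\pi(A)-g(S,A)\bigr).$$
The subtracted term equals $\mathbb E[\alpha\pi(Z)-g(S_0,Z)]$, which proves the claim.

The subroutine starts with $U$ and $H$ empty. While $\Phi(U)>0$, it finds a pair satisfying (1) by enumeration, adds $Z$ to $U$, and adds $Z$ and its nonfictitious routes to $H$. By validity, a step creates at most one new component, and only when it pays for the fictitious edge. After at most $n$ steps, summing (1) gives the required inequality. Finally, while some $S\in\mathcal S$ is disjoint from $U$, we add $S$ to $U$ and its tree to $H$. This preserves the inequality because $\nu(S)\ge0$. □

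## 4. Main Result

Lemma 1 deals with small sets that can be opened anywhere. Our first theorem extends its factor to rooted trees of any size.

**Theorem 1.** *Fix $\epsilon>0$. Suppose that the positive values of the prize function $\pi\ge0$ are within a factor $\Gamma$ of each other. In time polynomial in the input size and $\Gamma$, we can find a rooted tree $T$ such that every rooted tree $O$ satisfies*
$$\alpha\pi(T)-d(T)\ge\alpha\bigl((1-\epsilon)\pi(O)-d(O)\bigr).$$

We next impose a budget, on instances where all vertices are close to the root. Let $\operatorname{OPT}(b)$ be the maximum prize of a rooted tree of cost at most $b$.

**Definition 1.** A **$\beta$-subroutine** consists of an algorithm for each fixed $\delta$ such that $1/\delta\ge4$ is an integer. Its input is a number $b>0$ and an instance with integer prizes in which every vertex is within distance $\delta^2b$ of $r$. In time polynomial in the input size and $p(V)$, it returns a rooted tree of cost at most $(1+O(\delta))b$ and prize at least $(1-2\delta)\operatorname{OPT}(b)/\beta$.

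**Theorem 2.** *There is a deterministic $\beta$-subroutine with $\beta=97/63<1.5397$.*

The last step removes the restrictions on the instance as well as the budget violation.

**Theorem 3.** *For fixed $\beta\ge1$ and $\epsilon>0$, a deterministic $\beta$-subroutine yields a deterministic polynomial-time $(\beta+\epsilon)$-approximation algorithm for the rooted budgeted problem.*

Theorems 2 and 3, with $\epsilon=10^{-4}$, give our main result.

**Theorem 4.** *There is a deterministic polynomial-time 1.54-approximation algorithm for the rooted budgeted prize-collecting minimum spanning tree problem with nonnegative edge costs and vertex prizes.*

All three proofs use the following standard way of cutting up a tree.

**Lemma 2.** *Let $T$ be a tree with nonnegative vertex and edge weights of total $w$. Let $M\neq\emptyset$ be a set of its vertices, and let $\Lambda>0$. In polynomial time we can choose a set $J\supseteq M$ of **joints** and partition the edges into subtrees, called **pieces**, so that:*

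1. *Each piece contains one or two joints, and if it contains two, both are leaves of the piece. Every other vertex lies in exactly one piece, and is called an **inner** vertex of that piece.*
2. *Each piece is a single edge between joints, or its edges and inner vertices weigh less than $2\Lambda$.*
3. *The joints and pieces number at most $13(|M|+w/\Lambda)$ in total.*

*Proof.* Root $T$ at a vertex of $M$. Working upward, define the load of a nonroot vertex as its weight, plus the weight of its parent edge, plus the loads of its children that are not full. A vertex is *full* if its load is at least $\Lambda$. At most $w/\Lambda$ vertices are full. Take $M$, the full vertices, and their parents, and let $J$ be the closure of this set under least common ancestors. Then $|J|\le2|M|+4w/\Lambda$.

Cut $T$ apart at every joint. Each resulting subtree has one or two joints, which are leaves, and fewer than $|J|$ subtrees have two. If a subtree has inner vertices, its weight is at most the load of the highest one, which is less than $\Lambda$. At each joint, merge the one-joint subtrees greedily into pieces of weight in $[\Lambda,2\Lambda)$, leaving at most one lighter piece. There are then at most $2|J|+w/\Lambda$ pieces. □

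## 5. Passing to a Coarser Scale

Fix constants $k\ge2$ and $\eta$, where $1/\eta\ge10$ is an integer. Given an instance $(d,\pi)$ with integer data and an integer *scale* $\tau\ge1$, we construct a new instance $(d',\pi')$ on $V$. Put
$$h=\tau/\eta,\qquad \mu=3h,\qquad\Delta=7h,\qquad\Lambda=h/\eta .$$

The new distances should be discounted by prizes collected along the way. The difficulty is that another part of the solution may already have collected those prizes. We therefore price a connection against every possible partial solution. For a graph $F$, let
$$\Psi(F)=d(F)-\pi(F)+\mu\kappa(F).$$

**Definition 2.** A set $X\ni a,b$ of at most $k$ vertices is an **$(a,b)$-link of length $\ell\ge0$** if the following holds. Every graph $F$ containing $a$ and $b$ can be extended, by edges with both ends in $X$, to a graph $F'$ such that $a$ and $b$ are connected in $F'$, every component of $F'$ meets $F$, and $\Psi(F')\le\Psi(F)+\ell$.

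Let $L(a,b)$ be $\mu$ plus the least length of an $(a,b)$-link. The condition depends on $F$ only through $X\cap V(F)$ and its partition into components. Thus $L(a,b)$ and the extensions can be found by enumeration. The value $L(a,b)$ is an integer between $\mu$ and $\mu+d(a,b)$.

Set $\omega=2\Delta$. A **group** is a nonempty set $S$ with $|S|\le k$, $\nu(S)\ge0$, and $L(a,b)\le\Delta$ for all $a,b\in S$. A **class** is the vertex set of a connected component of the hypergraph formed by the groups. Vertices in no group belong to no class.

**Algorithm 1** (Coarsening at scale $\tau$).

1. For each class $Q$, apply Lemma 1 to its groups. Call the output $U_Q,H_Q$ and the LP value $\operatorname{LP}(Q)$. Choose a vertex $v_Q\in U_Q$.
2. Set $\pi'(v_Q)=\lfloor\operatorname{LP}(Q)\rfloor$ for each class, and $\pi'=0$ elsewhere.
3. Form a multigraph with a *link edge* $ab$ of length $L(a,b)$ for every pair $a,b$, and a *class edge* $vv_Q$ of length $\Delta$ for every class $Q$ and $v\in Q$. Let $d'$ be its shortest-path distance.

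Since $\pi'(V)\le\pi(V)$ and $d'\le d+\mu$, the encoding length stays polynomial under repeated coarsening.

**Lemma 3.** *From a rooted tree $T'$ we can compute in polynomial time a rooted tree $T$ with $\alpha\pi(T)-d(T)\ge\alpha\pi'(T')-d'(T')$.*

*Proof.* By expanding shortest paths, we may take $T'$ to be a tree in the multigraph of Step 3, with $d'(T')$ denoting its length there. Let $\mathcal Q$ be the set of classes with $v_Q\in T'$. We make a list of vertex pairs as follows.

- List each link edge of $T'$.
- For each class edge $vv_Q$ of $T'$, list a pair $(v,u)$, where $u\in U_Q$ shares a group with $v$.
- For each $Q\in\mathcal Q$, join the components of $H_Q$ by $\kappa(H_Q)-1$ paths of two hops, each hop having $L\le\Delta$, and list the hops.

The paths in the last item exist because every component of $H_Q$ and every group of $Q$ meets $U_Q$. Indeed, since the class is connected, any bipartition of $U_Q$ separates two vertices that lie in equal or intersecting groups.

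The $L$-values on the list sum to at most $d'(T')+2\Delta\sum_{Q\in\mathcal Q}\kappa(H_Q)$. Let $F$ consist of the graphs $H_Q$ for $Q\in\mathcal Q$, the vertices of $T'$, and the vertices of the listed pairs. Adding the pairs as edges would connect $F$, so there are at least $\kappa(F)-1$ of them. Apply a shortest link to each pair in turn. The result is a connected graph $F^*$ with $\Psi(F^*)\le\Psi(F)+\sum(L-\mu)$, where the sum is over the list. Therefore
$$\pi(F^*)-d(F^*)\ge\pi(F)-d(F)-\sum L .$$
Since $\pi(F^*)\ge\pi(F)$ and the sets $U_Q$ are disjoint,
$$\alpha\pi(F^*)-d(F^*)\ge\sum_{Q\in\mathcal Q}\bigl(\alpha\pi(U_Q)-d(H_Q)-2\Delta\kappa(H_Q)\bigr)-d'(T').$$
By Lemma 1, a spanning tree of $F^*$ has the required property. □

## 6. Choosing the Scales

We now show that, for suitable scales, coarsening nearly preserves the value of a comparison tree. Different parts of that tree may be sent to the same vertex, so we track it in an abstract form.

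**Definition 3.** A **model** of $(d,\pi)$ is a tree $O$ with a root, nonnegative integer edge lengths $c$ and vertex prizes $q$, and a map $\phi$ from its vertices to $V$. The root maps to $r$, every edge satisfies $c(xy)\ge d(\phi(x),\phi(y))$, and $q(\phi^{-1}(v))\le\pi(v)$ for all $v$. The model is **$t$-coarse** if all edge lengths and all positive prizes are at least $t$.

For a subgraph $K$ of $O$, put $\operatorname{val}(K)=q(K)-c(K)$. For $s\ge0$, define
$$f_O(s)=\max_{K\subseteq O}\bigl(\operatorname{val}(K)-s\kappa(K)\bigr).$$
The empty subgraph is allowed. Thus $f_O$ is nonnegative and nonincreasing, and $f_O(0)=q(O)$.

A model is **reduced** if

- deleting any edge, together with everything below it, strictly lowers the value; and
- no nonroot vertex of prize zero has exactly one child.

Any model can be reduced by deleting subtrees and suppressing vertices. This preserves coarseness, does not lower the value, and does not raise $f_O$.

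**Lemma 4.** *Let $O$ be a reduced $t$-coarse model of $(d,\pi)$, where $t>0$ and $k\ge4\Lambda/t+2$. Then $(d',\pi')$ has a $\tau$-coarse model $O'$ such that $f_{O'}\le f_O$ everywhere and*
$$\operatorname{val}(O)-\operatorname{val}(O')\le3000\left(\frac{\tau+f_O(\tau/2)-f_O(\tau)}{\eta}+\eta\bigl(q(O)-q(O')\bigr)\right).$$

*Proof.* Let $K$ attain $f_O(\tau)$, and put $N=\kappa(K)$. Evaluating $K$ at $\tau/2$ gives
$$\tau N\le2\bigl(f_O(\tau/2)-f_O(\tau)\bigr).\tag{2}$$
The optimality of $K$ has three further consequences.

- **(A)** A subtree disjoint from $K$ has value at most $\tau$.
- **(B)** If deleting edges and vertices from $K$ raises its number of components by at most $j$, then the deleted length minus the deleted prize is at most $j\tau$.
- **(C)** If an edge outside $K$ has its upper end in $K$, then some vertex below the edge is in $K$. Otherwise, as $O$ is reduced, adding the edge and everything below it would improve $K$.

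*Cutting the model.* Let $M$ consist of the root and the vertices of $K$ incident to an edge outside $K$. By (C), each of the latter is either the top of a component of $K$, or the nearest proper ancestor in $K$ of such a top. Hence $|M|\le2N+1$.

Give weight $c$ to edges in $K$, weight $q$ to vertices outside $K$, and weight zero to everything else. The total weight is $w=q(O)-\operatorname{val}(K)$. Apply Lemma 2 with $M$ and $\Lambda$.

An inner vertex either lies outside $K$ or has all its edges in $K$. So a two-joint piece is either contained in $K$, or has no edge or inner vertex in $K$. A one-joint piece hangs below its joint, and by (C) it is either contained in $K$ or disjoint from $K$.

For a piece $Y$, let $\operatorname{net}(Y)$ be its inner prize minus its length. We also regard each joint $x$ as a trivial piece with net value $q(x)$. The net values then sum to $\operatorname{val}(O)$, and the number of pieces is
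$$n'\le13(2N+1+w/\Lambda).\tag{3}$$
Call a piece *rich* if it is contained in $K$, and *poor* otherwise. Poor pieces have net value at most $\tau$ by (A). Rich pieces have net value at least $-\tau$ by (B).

Every piece has at most $k$ vertices. A rich piece has at most $\max(1,2\Lambda/t)$ edges. A poor piece has at most $2\Lambda/t$ inner vertices of positive prize. Its remaining inner vertices have at least two children each, so there are at most $2\Lambda/t$ of those as well.

*Pieces give links.* We claim that
$$L(\phi(a),\phi(b))\le\begin{cases}\Delta&\text{if $a,b$ are any vertices of a rich piece $Y$,}\\ \Delta-\operatorname{net}(Y)&\text{if $a,b$ are the two joints of a poor piece $Y$.}\end{cases}\tag{4}$$
The link will be $\phi(Y)$. The case $a=b$ is trivial, so let $a=x_0,\dots,x_m=b$ be the path in $Y$. For $0<i<m$, let $R_i$ be the component containing $x_i$ after the path edges are removed from $Y$. Call $i$ *exceptional* if $c(R_i)>h$ or $R_i$ contains a joint, and in that case replace $R_i$ by $\{x_i\}$. Set $R_0=\{a\}$ and $R_m=\{b\}$. For $i<j$, put
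$$\gamma(i,j)=c(x_i\cdots x_j)-\sum_{i<l<j}\operatorname{val}(R_l).$$

Let $F$ be any graph containing $\phi(a)$ and $\phi(b)$. Call $i$ *touched* if $\phi(R_i)$ meets $F$, and fix a component $C_i$ of $F$ that it meets. A *gap* is a pair of consecutive touched indices. The gaps form a walk on components from $C_0$ to $C_m$. Choose $s\ge0$ gaps that form a simple path from $C_0$ to $C_m$.

For each chosen gap $(i,j)$, add to $F$ the images of the path $x_i\cdots x_j$, of the trees $R_l$ with $i<l<j$, and of paths in $R_i$ and $R_j$ leading to $C_i$ and $C_j$. The images of untouched trees lie outside $F$. By Definition 3, the prize gained is therefore at least the total $q$-prize of the untouched trees added. The number of components falls by at least $s$. So $\Psi$ rises by at most
$$\sum_{\text{chosen}}\bigl(\gamma(i,j)+2h-\mu\bigr)\le\sum_{\text{chosen}}\bigl(\gamma(i,j)-\tau\bigr).\tag{5}$$

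Suppose $Y$ is rich, and consider a gap with $e$ exceptional indices strictly inside it. Delete from $K$ the path edges of the gap and the nonexceptional trees strictly inside it. This creates $e+1$ additional components, so (B) gives $\gamma(i,j)\le(e+1)\tau$. There are at most $2\Lambda/h+2$ exceptional indices in all. Hence (5) is at most $2h+2\tau\le4h$, and $L\le4h+\mu=\Delta$.

Suppose instead that $Y$ is poor with joints $a,b$. Removing the edges and interior indices of the chosen gaps leaves $s+1$ intervals of the path. Each interval, with its trees but without $a$ and $b$, is either empty or a subtree disjoint from $K$. By (A),
$$\gamma(0,m)\ge\sum_{\text{chosen}}\gamma(i,j)-(s+1)\tau,$$
so (5) is at most $\gamma(0,m)+\tau$. Replacing an exceptional tree raised $\gamma(0,m)$ by at most $\tau$, again by (A). It raised it at all only if the tree had prize greater than $h$, which happens at most $2\Lambda/h$ times. Thus (5) is at most $2h+\tau-\operatorname{net}(Y)$, a nonnegative number. Adding $\mu$ proves (4).

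*The new model.* Start $O'$ with the joints, keeping their images and giving them prize zero. Replace each two-joint piece $Y$ by an edge of length $\Delta+\max(0,-\operatorname{net}(Y))$. This is allowed by (4).

A piece $Y$ with $\operatorname{net}(Y)\ge3\Delta$, trivial or not, is rich. Its image is then a group, and lies in some class $Q$. For each such piece, attach a new leaf to a joint of $Y$ by an edge of length $\Delta$. Map the leaf to $v_Q$ and give it prize $\operatorname{net}(Y)-2\Delta$. The class edges justify this length.

To check the prize condition at $v_Q$, let $Y_1,\dots,Y_s$ be the pieces whose leaves map there. Put $S_i=\phi(Y_i)\setminus\bigcup_{j<i}\phi(Y_j)$. These sets are disjoint, and each nonempty one with $\nu(S_i)\ge0$ is a group of $Q$. Therefore
$$\operatorname{LP}(Q)\ge\sum_i\bigl(\pi(S_i)-c(Y_i)-2\Delta\bigr)\ge\sum_i\bigl(\operatorname{net}(Y_i)-2\Delta\bigr).$$
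The right side is an integer, so it is at most $\pi'(v_Q)$. Thus $O'$ is a $\tau$-coarse model.

Given a subgraph $K'$ of $O'$, take in $O$ its joints and all pieces whose edge or leaf belongs to $K'$. The resulting subgraph has no more components than $K'$. Its value is no smaller, because each selected piece has net value at least its contribution to $\operatorname{val}(K')$. Hence $f_{O'}\le f_O$, and in particular $q(O')\le q(O)$.

*The loss.* Each piece contributes at least $\operatorname{net}(Y)-4\Delta$ to $\operatorname{val}(O')$. The loss is therefore at most $4\Delta n'=28\tau n'/\eta$. Moreover,
$$q(O')\le\sum_{Y\text{ rich}}(\operatorname{net}(Y)+\tau)\le\operatorname{val}(K)+\tau n',$$
so $w\le q(O)-q(O')+\tau n'$. Substitute this in (3). Since $\tau/\Lambda=\eta^2$ and $13\eta^2\le1/2$, we obtain
$$\tau n'\le26\bigl(2\tau N+\tau+\eta^2(q(O)-q(O'))\bigr).$$
Inequality (2) completes the proof. □

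*Proof of Theorem 1.* The tree $\{r\}$ handles all comparison trees of prize zero, so assume that some prize is positive. Scale prizes and distances by a common factor so that the least positive prize is $n/\eta$. Then round prizes down and distances up to integers. Put
$$m=\eta^{-2},\qquad B=2^m,\qquad k=4mB^2+2.$$

The algorithm tries every sequence $\tau_0,\tau_1,\dots$ of length at most $\log_B\pi(V)$ with $\tau_j\in\{2^iB^j:1\le i\le m\}$. There are $O(\pi(V))=O(n^2\Gamma/\eta)$ such sequences. For each one, it applies Algorithm 1 at these scales in turn. In the last instance it computes a cheapest rooted tree containing each set of at most $k$ vertices. It lifts all these trees by Lemma 3 and returns the best result.

Let $O$ be a rooted tree with $\pi(O)>0$. Its rounded copy, with zero lengths raised to 1, is a 1-coarse model. The value lost in rounding is at most $2n\le2\eta\pi(O)$. Reduce this model to obtain $O_0$, and put $q_0=q(O_0)$.

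Suppose that $O_j$ is reduced and $B^{j-1}$-coarse, and that $B^{j+1}\le\eta^2q_0$. Write $f_j=f_{O_j}$. By averaging, one of the $m$ choices of $\tau_j$ satisfies
$$f_j(\tau_j/2)-f_j(\tau_j)\le\eta^2\bigl(f_j(B^j)-f_j(B^{j+1})\bigr).$$
Lemma 4 applies, since $\Lambda/B^{j-1}\le mB^2$. Reduce the resulting model to obtain $O_{j+1}$, which is $B^j$-coarse.

Because $f_{j+1}\le f_j$, the right sides above sum to at most $\eta^2q_0$. The scales sum to at most $2\eta^2q_0$, and the decreases in prize sum to at most $q_0$. By Lemma 4, the total loss of value is $O(\eta)q_0$.

When the process stops, $O_j$ has at most $q_0/B^{j-1}<mB^2$ vertices of positive prize. The algorithm tries the set of their images. The tree it finds has prize at least $q(O_j)$ and cost at most $c(O_j)$ in the last instance. Its lift $T$ therefore satisfies
$$\alpha\pi(T)-d(T)\ge\alpha\operatorname{val}(O_j)\ge\alpha\bigl((1-O(\eta))\pi(O)-d(O)\bigr).$$
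Undoing the initial rounding can only increase the left side. It remains to choose $\eta$ small enough in terms of $\epsilon$. □

## 7. Setting the Multiplier

In this section we prove Theorem 2. Scale distances so that $b=1$. Every vertex is then within $\delta^2$ of $r$. Varying the Lagrange multiplier will give two trees on either side of the target prize, and we first show how to mix them.

**Lemma 5.** *Let $T_1,T_2$ be rooted trees with costs $d_1,d_2$ and prizes $p_1,p_2$, and let $\theta\in[0,1]$. In polynomial time we can find a rooted tree of prize at least $(1-\theta)p_1+\theta p_2$ and cost at most*
$$(1-\theta/2)d_1+\theta d_2+O(\delta)(1+d_1+\theta d_2).$$

*Proof.* Apply Lemma 2 to each $T_i$, with edge costs as weights, $M=\{r\}$, and $\Lambda=\delta$. Join each piece by one edge to its own copy of $r$, and call the result a *branch*. A branch costs at most $3\delta$. The branches of $T_i$ have total cost $\bar d_i\le(1+13\delta)d_i+13\delta^2$. Assign each nonroot vertex of $T_i$ to one branch containing it.

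Consider a branch of $T_1$. By adding edges of cost zero, arrange that its root has one child, every node has at most two children, and its assigned vertices are leaves. Call an assigned vertex *shared* if it lies in $T_2$. We divide the branch into *bundles*. If it has no shared leaf, the entire branch is a single *optional* bundle.

Otherwise, take the union of the paths from the root to the shared leaves, and cut it into segments at its branching nodes. A bundle is a segment together with the subtrees hanging from its interior. The top bundle is optional. At each branching node, the costlier of the two child bundles is optional and the other is *fixed*. From the bottom of an optional bundle, a possibly empty path through fixed bundles leads down to a shared leaf, which we call its *sponsor*.

Optional bundles have total cost at least $\bar d_1/2$. Suppose that we delete some of them, and that every sponsor of a deleted bundle is connected to $r$ by other means. By induction from the top, the bottom of every segment remains connected to $r$. The only prizes lost are those of unshared leaves in deleted bundles.

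Start with all branches of $T_1$, and consider the following operations. For a branch of $T_2$, add that branch and delete the bundles sponsored by its assigned vertices. For an optional bundle without a sponsor, delete it. Credit each operation with the prize of the assigned vertices outside $T_1$ that it adds, minus the prize of the unshared leaves that it deletes. The credits sum to at least $p_2-p_1$, and the cost changes sum to at most $\bar d_2-\bar d_1/2$.

Take a fraction $\theta$ of every operation. A basic solution of the corresponding one-constraint linear program has no greater cost, no smaller credit, and at most one fractional operation. If that operation adds a branch, add the branch in full. Its bundles may now be deleted independently, so the same argument leaves at most one of them fractional. Keep the fractional bundle. The final prize is at least $p_1+\theta(p_2-p_1)$, and the final cost is at most $\bar d_1+\theta(\bar d_2-\bar d_1/2)+6\delta$. □

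*Proof of Theorem 2.* We try all values of $P=\operatorname{OPT}(1)$ and keep the best tree that meets the cost bound. So assume that $P>0$ is known.

Let $T(0)=\{r\}$. For $\lambda=\delta,2\delta,\dots,1/\delta$, let $T(\lambda)$ be the tree from Theorem 1 with $\pi=\lambda p/P$ and $\epsilon=\delta$. Here $\Gamma\le p(V)$. For all these $\lambda$,
$$d(T(\lambda))\le\alpha+\alpha\lambda\bigl(p(T(\lambda))/P-1+\delta\bigr).\tag{6}$$
In particular, $T(1/\delta)$ has prize at least $P'=(1-2\delta)P$. If $T(0)$ does too, we are done. Otherwise two consecutive multipliers $\lambda$ and $\lambda+\delta$ give trees with prizes $p_1<P'\le p_2$ and costs $d_1,d_2$.

Choose $a\in[0,1]$ with $(1-a)p_1+ap_2=P'$. The bracket in (6) is at most $(p(T(\lambda))-P')/P$, so
$$(1-a)d_1+ad_2\le\alpha+\alpha\delta\,a(p_2-P')/P\le\alpha(1+\delta).$$
Put $x=d_1/(1+\delta)$ and $y=d_2/(1+\delta)$. Then $(1-a)x+ay\le\alpha$.

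We construct up to three trees, each of cost $1+O(\delta)$. Let $A$ be the largest of their prizes. Applying Lemma 5 with $\{r\}$ as the first tree gives
$$A\ge p_1/\max(1,x)\qquad\text{and}\qquad A\ge p_2/\max(1,y).$$
If $y\le\alpha$, then $P'\le p_2\le\alpha A$. If $y>\alpha$ and $x\ge1$, then $P'\le((1-a)x+ay)A\le\alpha A$.

It remains to treat $x<1$ and $y>\alpha$. Put
$$\theta=\frac{1-x}{y-x/2},\qquad\bar a=\frac{\alpha-x}{y-x},\qquad w=\frac{1-\bar a}{1-\theta}.$$
Both $a$ and $\theta$ are at most $\bar a<1$, so $0<w\le1$. Since $(1-\theta/2)x+\theta y=1$, Lemma 5 gives $A\ge(1-\theta)p_1+\theta p_2$. Consequently
$$P'\le(1-\bar a)p_1+\bar ap_2=w\bigl((1-\theta)p_1+\theta p_2\bigr)+(1-w)p_2\le\bigl(y-(y-1)w\bigr)A .$$
Let $z=y-\alpha$, $u=x(1-x)/2$, and $v=(y-1)(y-x/2)$. The identity $(y-x)(y-1+x/2)=u+v$ gives
$$y-(y-1)w=\alpha+\frac{zu}{u+v}.$$
Finally,
$$u+v-25.2\,zu=z^2+(2-13.1x+12.6x^2)z+\Bigl(\frac34-\frac x4+u\Bigr)\ge z^2-\sqrt2\,z+\frac12\ge0,$$
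because the coefficient of $z$ is at least $2-13.1^2/50.4>-1.41$. Hence $P'\le(3/2+1/25.2)A=(97/63)A$. □

## 8. Constructing a Tree Within Budget

We now prove Theorem 3. Fix a small $\epsilon>0$. Merge vertices at distance zero, and delete vertices farther than $D$ from $r$. The largest prize $p_{\max}$ is now at most the optimum, and we may assume that it is positive. Round prizes down to multiples of $\epsilon p_{\max}/n$ and rescale them to integers. This loses at most an $\epsilon$ fraction of the optimum and gives $p(V)\le n^2/\epsilon$. Let $O$ be an optimal tree for the new prizes.

The plan is to give up a little prize in exchange for slack in the budget. We then divide the tree into subproblems whose total overrun fits in that slack.

A *ball* is a set $B(a,t)=\{v:d(a,v)\le t\}$. An edge *leaves* a set if exactly one of its ends is in the set. We will use repeatedly that, for fixed $a$, an edge $uv$ leaves $B(a,t)$ for an interval of radii of length at most $d(u,v)$.

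**Definition 4.** A set is **$N$-simple** if it is a Boolean combination of at most $N$ balls. An **$N$-splitting** of a forest $F$ is a recursive bipartition of $V$ in which every set that occurs is $N$-simple and is left by at most $N$ edges of $F$. The final sets are its **cells**. Its **inner cost** is the sum of $d(F[W])$ over all cells $W$.

**Lemma 6.** *There are a number $\sigma\ge0$, a rooted tree $O^*$, and a set $E_0$ of $O(1/\epsilon)$ edges of $O^*$ such that*
$$p(O^*)\ge(1-\epsilon)p(O),\qquad d(O^*)\le D-\sigma,$$
*and the forest $F=O^*-E_0$ has an $O(1/\epsilon)$-splitting of inner cost $C_0=O(\sigma/\epsilon)$.*

*Proof.* We may assume that $O$ has an edge. Apply Lemma 2 with prizes as weights, $M=\{r\}$, and $\Lambda=\epsilon p(O)/2$. There are $O(1/\epsilon)$ pieces, each with inner prize at most $\epsilon p(O)$.

The *saving* of a one-joint piece is its cost. Deleting the edges and inner vertices of a piece $Y$ with joints $a,b$ leaves two trees $O_a\ni a$ and $O_b\ni b$. The saving of such a piece is $d(Y)-d(O_a,O_b)$, where $d(O_a,O_b)$ is the least distance between the two trees. Let $\sigma$ be the largest saving. Form $O^*$ by deleting a piece that attains it and, if necessary, reconnecting with a shortest edge. Put that edge in $E_0$.

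Consider any other piece $Y$ of cost $c>4\sigma$. It has two joints $a,b$, and
$$d(a,b)\ge d(O_a,O_b)\ge c-\sigma.\tag{7}$$
For every radius $t<d(a,b)$, at least one edge of $Y$ leaves $B(a,t)$. Those radii for which at least two do have measure at most $c-d(a,b)\le\sigma$. Let $\Theta$ be the set of $t\in[2\sigma,c-\sigma)$ for which exactly one does. Its measure is at least $c-4\sigma$.

Let $B_0\subset\dots\subset B_s$ be the distinct balls about $a$ with radii in $\Theta$, and let $e_i$ be the edge of $Y$ leaving $B_i$. The set $\{e_0,\dots,e_s\}$ costs at least $c-4\sigma$. Define
$$Z_Y=(B_s\setminus B_0)\cap\{v:d(b,v)<c-\sigma\}.$$

We claim that the vertices of $O$ in $Z_Y$ are exactly the vertices of $Y$ in $B_s\setminus B_0$, and that all of them are inner. By (7), $Z_Y$ misses both $O_a$ and $O_b$. Conversely, let $v\in Y$ have $d(a,v)>2\sigma$, and let $u$ be the vertex where the path in $Y$ from $v$ meets the $a$–$b$ path. The edges of $Y$ off the $a$–$b$ path cost at most $\sigma$. The $a$–$u$ path therefore costs more than $\sigma$. It shares no edge with the $v$–$b$ path, so $d(v,b)<c-\sigma$. This proves the claim.

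Put $e_0$ and $e_s$ in $E_0$ for each such piece. Then no edge of $F$ leaves $Z_Y$. Split the sets $Z_Y$ off from $V$ one at a time, omitting vertices already split off. By the claim, no vertex of $O$ is omitted. Slice each of these sets along $B_1,\dots,B_{s-1}$ in order.

Every set that occurs is $O(1/\epsilon)$-simple and is left by at most two edges of $F$. Every $e_i$ either belongs to $E_0$ or joins different cells. So each piece contributes at most $4\sigma$ to the inner cost. □

Fix $\delta$ with $1/\delta\ge4$ an integer. The *portals* $I(W)$ of a set $W$ are those of its vertices that equal $r$, are ends of edges in $E_0$, or are ends of edges of $F$ leaving $W$. Every component of $F[W]$ contains a portal.

Apply Lemma 2 to each component of $F[W]$, with edge costs as weights, its portals as $M$, and $\Lambda=\delta^2d(F[W])/2$. Let $J(W)$ be the set of all joints. The *skeleton* $S(W)$ is the forest on $J(W)$ with one edge between the joints of each two-joint piece. If $F[W]$ has no edges, take $J(W)=I(W)$ and no skeleton edges. We have the following properties.

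- $|J(W)|\le13(|I(W)|+2/\delta^2)$.
- Every vertex of $F[W]$ is within $\delta^2d(F[W])$ of $J(W)$.
- Two joints are connected in $S(W)$ exactly when they are connected in $F[W]$.

**Lemma 7.** *The splitting of Lemma 6 can be refined to an $N$-splitting, with $N$ depending only on $\epsilon$ and $\delta$, whose cells satisfy $\sum_Wd(S(W))\le2\delta C_0$.*

*Proof.* We refine in rounds. Consider a cell $W$ with skeleton edges $a_1b_1,\dots,a_sb_s$. Call a ball about $a_i$ *narrow* if at most $s/\delta$ edges of $F[W]$ leave it. Slice $W$ along all narrow balls about $a_1$, in increasing order. Slice each resulting set along the narrow balls about $a_2$, and continue through $a_s$.

Each new set is described by $W$ and at most $2s$ narrow balls. It is therefore left by at most $2s^2/\delta$ edges of $F[W]$. So after a bounded number of rounds, $N$ is bounded in terms of $\epsilon$ and $\delta$.

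For each $i$, the radii of balls about $a_i$ that are not narrow have measure at most $\delta d(F[W])/s$. Every narrow ball about $a_i$ of radius less than $d(a_i,b_i)$ is left by an edge of the $i$th piece, and the ends of that edge go to different cells. Since the pieces are edge-disjoint, the edges cut within $W$ cost at least $d(S(W))-\delta d(F[W])$.

Let $C_j$ and $S_j$ be the inner cost and the total skeleton cost after $j$ rounds. We have shown that $S_j\le C_j-C_{j+1}+\delta C_0$. The first $1/\delta$ values of $S_j$ thus sum to at most $2C_0$, and one of them is at most $2\delta C_0$. □

*Proof of Theorem 3.* Increase the constant $N$ so that it also bounds $|E_0|$ and the sizes of all portal and joint sets in the splitting of Lemma 7.

A *state* $(W,I,\mathcal P,z)$ consists of an $N$-simple set $W$, a set $I\subseteq W$ with $|I|\le N$, a partition $\mathcal P$ of $I$, and an integer $0\le z\le p(V)$. There are polynomially many states. A *solution* of a state is a graph containing $I$ in which

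- each part of $\mathcal P$ lies in one component,
- each component meets $I$, and
- the vertices in $W$ have total prize at least $z$.

**Algorithm 2** (Dynamic program). Process the states in order of increasing $|W|$. For each state, store the cheapest solution among the following candidates, if there is one.

1. Take a set $J\subseteq W$ with $|J|\le N$ and a forest $S$ on $J$. The forest $S$ is a candidate.
2. For such a pair with $J\ne\emptyset$, let $b$ be a power of $1+\delta$ between the least positive distance and $(1+\delta)D$. Keep the vertices of $W$ within $\delta^2b$ of $J$, and contract $J$ to a root of prize $p(J)$. Run the $\beta$-subroutine, undo the contraction, and add $S$.
3. Take the union of stored solutions for two nonempty sets that partition $W$, and add at most $N$ edges.

At the end, add at most $N$ edges in every possible way to each stored solution with $W=V$. Among the resulting graphs that are connected, contain $r$, and cost at most $D$, return a spanning tree of one with maximum prize.

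The algorithm runs in polynomial time. To analyze it, follow the splitting of Lemma 7. For each set $W$ that occurs, take $I=I(W)$, partitioned according to the components of $F[W]$.

Let $W$ be a cell. If $F[W]$ has no edges, it is itself a candidate of the first kind. Otherwise take $J(W)$, $S(W)$, and $b$ with $d(F[W])\le b\le(1+\delta)d(F[W])$. All vertices of $F[W]$ are kept, and the contraction makes $F[W]$ connected. In the second kind of candidate, every vertex is connected to $J(W)$, and the skeleton supplies the required connections to and among the portals. We thus obtain a solution with
$$\text{cost}\le d(S(W))+(1+O(\delta))\,d(F[W]),\qquad z\ge(1-2\delta)\,p(F[W])/\beta .$$

If $W$ splits into $W_1$ and $W_2$, take their solutions together with the edges of $F$ between $W_1$ and $W_2$. Any two portals of $W_1$ or $W_2$ that are connected in $F[W]$ are connected in this union. It is therefore a solution for $W$, and the values of $z$ add because $W_1$ and $W_2$ are disjoint.

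At $W=V$, adding $E_0$ gives a connected graph containing $r$. Its cost is at most
$$d(O^*)+2\delta C_0+O(\delta)C_0\le D-\sigma+O(\delta/\epsilon)\,\sigma .$$
This is at most $D$ once $\delta/\epsilon$ is a sufficiently small constant. Its prize is at least $(1-2\delta)p(O^*)/\beta$. In terms of the original prizes, the output therefore collects at least $(1-2\delta)(1-\epsilon)^2\operatorname{OPT}(D)/\beta$. Rescaling $\epsilon$ proves the theorem. □

## 9. Extensions

**Unrooted.** Run the algorithm of Theorem 4 with every vertex as the root, and keep the best tree.

**Theorem 5.** *There is a deterministic polynomial-time 1.54-approximation algorithm for the unrooted budgeted prize-collecting minimum spanning tree problem with nonnegative edge costs and vertex prizes.*

**Quotas.** The rooted quota problem asks for a cheapest rooted tree whose prize reaches a given value. Theorem 3 shows that the budgeted problem is no harder to approximate, up to $\epsilon$.

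**Theorem 6.** *Fix $\rho\ge1$ and $\epsilon>0$. A deterministic polynomial-time $\rho$-approximation algorithm for the rooted quota problem, with integer prizes given in unary, yields a $(\rho+\epsilon)$-approximation algorithm for the rooted budgeted problem.*

*Proof.* In the setting of Definition 1, try every quota to find a tree of prize at least $\operatorname{OPT}(b)$ and cost at most $\rho b$. Apply Lemma 5 to $\{r\}$ and this tree, with $\theta=1/\rho$. This gives a $\rho$-subroutine, and Theorem 3 applies. □

## 10. Conclusion and Future Work

We have shown that the budgeted prize-collecting minimum spanning tree problem can be approximated within 1.54, with or without a root. Only two steps lose more than an arbitrarily small amount. The rounding of Lemma 1 loses a factor of $3/2$, and mixing two Lagrangian solutions raises this to $97/63$. It is natural to ask whether the second loss can be avoided, and whether the first can be lowered to the factor $\ln4$ obtained for Steiner trees in [5].

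The enumeration of groups, links, and portals makes the algorithm impractical, and a fast algorithm with a similar guarantee would be valuable. Finally, our links preserve connectivity but not the parity of degrees, so extending the method to tours will require a further idea.
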